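# HOW FAR FROM OPTIMAL IS THE OPTIMAL SCALING OF NEWTON'S METHOD FOR THE POLAR DECOMPOSITION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higham's optimal acceleration parameters for Newton's method for the polar decomposition minimise the error one step at a time. They are compared here, in exact arithmetic, with the best sequence of positive parameters for the same matrix. If some sequence attains a given tolerance in $k$ steps, the optimal parameters are shown to attain it within $2^{k-1}$ steps. This bound is sharp to within a factor 2: well-conditioned matrices are constructed on which they need $2^{k-2}$ steps for all sufficiently small tolerances.

A second construction shows that the loss can be irreversible. After $2m$ steps with the optimal parameters, a problem that could have been solved exactly in $4m+4$ steps needs more than $2^m$ further steps to reach an explicit, very small tolerance, whatever parameters are used. For any fixed tolerance, a gap of $k$ against order $k\log k$ is obtained with ill-conditioned matrices.

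**Key words.** polar decomposition, Newton's method, optimal scaling, finite termination, lower bounds

**AMS subject classifications.** 65F60, 65F35, 65Y20

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ be nonsingular, with polar decomposition $A=UH$. Higham [3] computes the unitary factor $U$ from the accelerated Newton iteration

$$X_0=A,\qquad X_{j+1}=\tfrac12\left(\gamma_jX_j+\gamma_j^{-1}X_j^{-*}\right),\qquad \gamma_j>0. \tag{1.1}$$

The error of the next iterate is least for his choice

$$\gamma_j=\gamma^{(j)}_{\rm opt}=\bigl(\sigma_1(X_j)\sigma_n(X_j)\bigr)^{-1/2}, \tag{1.2}$$

where $\sigma_1$ and $\sigma_n$ are the extreme singular values. This choice is known as the optimal scaling. The cost of (1.1), however, is the total number of inversions, and we ask how much of it could be saved by other parameters.

For $\varepsilon\ge0$ let $N_{\rm opt}(A,\varepsilon)$ be the least $j\ge1$ for which $\|X_j-U\|_2\le\varepsilon$ when (1.2) is used. Let $N_{\min}(A,\varepsilon)$ be the least such $j$ over all sequences of positive parameters. Arithmetic is exact throughout.

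**THEOREM 1.1.** *For every $k\ge3$,*

$$2^{k-2}\le\max\{N_{\rm opt}(A,\varepsilon):N_{\min}(A,\varepsilon)\le k\}\le2^{k-1},$$

*where the maximum is over nonsingular matrices $A$ of all orders and all $\varepsilon>0$.*

Earlier work gives strong support to (1.2). When the singular values are allowed to fill an interval, the resulting rational functions are multiples of Zolotarev's best approximants; see Ninomiya [9] and Nakatsukasa and Freund [8]. Byers and Xu [1] show that parameters computed from such an interval give an accuracy of about $10^{-16}$ in at most nine steps when $\kappa_2(A)\le10^{16}$. The closest work to ours is that of Kenney and Laub [5], who give a tight convergence bound for (1.2) and show that $X_d=U$ when $A$ has $d$ distinct singular values (see also [4, §8.6]). For $\varepsilon=0$ their termination theorem yields the upper bound $2^{k-1}$, because one step can at best halve the number of distinct singular values. We know of no earlier comparison with $N_{\min}$ for positive tolerances, nor of an earlier proof that $N_{\rm opt}/N_{\min}$ is unbounded.

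In §2 we extend the termination theorem to an error bound involving all the singular values, and deduce the upper bound in Theorem 1.1. The lower bound is proved in §3. In §4 we show that early use of (1.2) can cause a delay which no later parameters can remove. Fixed tolerances are treated in §5, and §6 gives a small example.

## 2. Properties of the accelerated iteration.

**2.1. Elementary properties.** Iteration (1.1) preserves the singular vectors [3, §3.2] and applies

$$f_\gamma(x)=\tfrac12\left(\gamma x+\frac1{\gamma x}\right),\qquad\gamma=\gamma_j,$$

to each singular value. We write $S_j$ for the set of singular values of $X_j$.

In the variable $s=\log x$, with $\gamma=e^{-c}$, a step is

$$s\mapsto\phi(s-c),\qquad\phi(s)=\log\cosh s. \tag{2.1}$$

We call $c$ the *centre* of the step. Rule (1.2) places it midway between the extreme points of $\log S_j$.

It is convenient to measure distances by

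$$\rho(x,y)=\frac{|x-y|}{x+y}=\tanh\tfrac12|\log x-\log y|.$$

This is a metric on $(0,\infty)$, since $\tanh$ is increasing and concave on $[0,\infty)$. Factorising $f_\gamma(x)\pm f_\gamma(y)$ gives

$$\rho\bigl(f_\gamma(x),f_\gamma(y)\bigr)=\rho(x,y)\,\rho\bigl(x,1/(\gamma^2y)\bigr). \tag{2.2}$$

Put $E_j=\max_{x\in S_j}\rho(x,1)$. Taking $y=1/\gamma$ in (2.2),

$$E_{j+1}=\max_{x\in S_j}\rho(x,1/\gamma_j)^2. \tag{2.3}$$

For $j\ge1$ the singular values are at least 1, so that

$$\|X_j-U\|_2=\sigma_1(X_j)-1=\frac{2E_j}{1-E_j}. \tag{2.4}$$

**2.2. Error bounds involving all the singular values.** For a finite set $S\subset(0,\infty)$ define

$$\zeta_m(S)=\min_{p_1,\dots,p_m>0}\ \max_{x\in S}\ \prod_{i=1}^m\rho(x,p_i).$$

Moving a node $p_i$ to the nearest point of $[\min S,\max S]$ cannot increase any factor. The minimum is therefore attained with all nodes in this interval. By (2.3),

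$$E_{j+1}\ge\zeta_1(S_j)^2,\quad\text{with equality for }\gamma_j=\gamma_{\rm opt}^{(j)}. \tag{2.5}$$

The first part of the next lemma is the doubling relation used by Wachspress [10] for ADI parameters. The second part is a converse for rule (1.2).

**LEMMA 2.1.** *Let $m\ge1$.*

(i) *For every $\gamma>0$, $\ \zeta_m(f_\gamma(S))\ge\zeta_{2m}(S)$.*

(ii) *For $\gamma=(\min S\cdot\max S)^{-1/2}$, $\ \zeta_m(f_\gamma(S))\le\zeta_{m+1}(S)$.*

*Proof.* (i) The best nodes for $f_\gamma(S)$ may be taken in $[1,\infty)$, so they have the form $f_\gamma(p_i)$. By (2.2), the $2m$ nodes $p_i$, $1/(\gamma^2p_i)$ give the same maximum on $S$.

(ii) Scale $S$ so that $\gamma=1$. Then the extreme points of $\log S$ are $\pm R$. Let $u_1\le\dots\le u_{m+1}$ in $[-R,R]$ be the logarithms of the best nodes for $\zeta_{m+1}(S)$. Replacing $S$ by its set of reciprocals changes neither side of the inequality, so we may assume $-u_1\le u_{m+1}$. Define

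$$B(s)=\prod_{i=1}^{m+1}\tanh\frac{|s-u_i|}2,\qquad C(s)=\prod_{i=1}^{m}\tanh\frac{|s-u_i|}2\,\tanh\frac{|s+u_i|}2 .$$

By (2.2), $C(s)=\prod_{i\le m}\rho(f_1(e^s),f_1(e^{u_i}))$. It is thus enough to show that $C\le\zeta_{m+1}(S)$ on $\log S$.

Let $v=(u_{m+1}-u_1)/2$, the midpoint of $-u_1$ and $u_{m+1}$. For every real $s\le v$ we have $|s+u_1|\le|s-u_{m+1}|$. As all factors are less than 1, this gives $C(s)\le B(s)$, which deals with the points of $\log S$ not exceeding $v$.

Now let $v<s\le R$. Since $v\ge0$ and $v\ge-u_1$, we have $-s\le v$ and $-R\le-s\le u_1$. The function $C$ is even and $B$ decreases on $[-R,u_1]$, so

$$C(s)=C(-s)\le B(-s)\le B(-R)\le\zeta_{m+1}(S).\qquad\square$$

Repeated use of (ii) gives $\zeta_1(S_{m-1})\le\zeta_m(S_0)$ for the optimal scaling. Repeated use of (i) gives $\zeta_1(S_{k-1})\ge\zeta_{2^{k-1}}(S_0)$ for any scaling. With (2.4) and (2.5), these inequalities yield the next result.

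**THEOREM 2.2.** *Let $A$ be nonsingular. The optimal scaling satisfies*

$$E_m\le\zeta_m(S_0)^2,\qquad m\ge1,$$

*and every scaling satisfies*

$$E_k\ge\zeta_{2^{k-1}}(S_0)^2,\qquad k\ge1.$$

*Consequently $N_{\rm opt}(A,\varepsilon)\le2^{N_{\min}(A,\varepsilon)-1}$ for every $\varepsilon\ge0$.*

If $S_0$ has $d$ elements then $\zeta_d(S_0)=0$, and we recover the termination theorem of [5].

There is no bound in terms of $N_{\min}$ for the Frobenius norm scaling $\gamma_j=(\|X_j^{-1}\|_F/\|X_j\|_F)^{1/2}$ [2] or the determinantal scaling $\gamma_j=|\det X_j|^{-1/n}$. On $\operatorname{diag}(x,x,y)$, with positive $x\ne y$, neither choice equals $(xy)^{-1/2}$. The two singular values therefore remain distinct for ever, although $N_{\min}(A,0)=2$.

## 3. An exponential gap.

We start with sets on which the optimal scaling is very fast, and then disguise them by one backward Newton step.

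Let $Q_0=\{1\}$. Given $Q_r$, choose $\alpha_r$ with $\alpha_r\min Q_r>1$ and put

$$Q_{r+1}=\{x>0:f_1(x)\in\alpha_rQ_r\}.$$

Then $Q_r$ has $2^r$ elements. Since $Q_{r+1}$ is closed under taking reciprocals, an optimally scaled step maps any positive multiple of it to $\alpha_rQ_r$. Thus $r$ such steps reduce a multiple of $Q_r$ to one point, and a further step sends that point to 1. By taking each $\alpha_i\min Q_i$ near 1 we can make $\max Q_r/\min Q_r$ as near 1 as we wish.

**LEMMA 3.1.** *Let $q_1,\dots,q_n$ be distinct positive numbers, $n\ge2$. Let $\beta>1/\min q_i$ be transcendental over $K=\mathbb Q(q_1,\dots,q_n)$, and put*

$$a_i=\beta q_i+\sqrt{\beta^2q_i^2-1},\qquad A=\operatorname{diag}(a_1,\dots,a_n).$$

*With the optimal scaling, $X_j$ has exactly $n-j$ distinct singular values for $0\le j\le n-1$.*

*Proof.* As polynomials in $\beta$ over $K$, the expressions $\beta^2q_i^2-1$ are nonconstant, squarefree and pairwise coprime. Hence no nonempty product of distinct ones is a square in $K(\beta)$. By Kummer theory [6, Ch. VI, §8], their square roots generate an extension of $K(\beta)$ whose automorphisms change the signs of these roots independently. So for each $l$ there is an automorphism $g_l$ with

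$$g_l(a_l)=a_l^{-1},\qquad g_l(a_i)=a_i\quad(i\ne l).$$

Define rational functions by

$$r_0(x)=x,\qquad r_{j+1}(x)=r_j(x)+\frac{t_j}{r_j(x)},\qquad t_j=\max_ir_j(a_i)\cdot\min_ir_j(a_i).$$

Then $X_j$ is a positive multiple of $r_j(A)$, and for $x,y>0$,

$$r_{j+1}(x)=r_{j+1}(y)\iff r_j(x)=r_j(y)\ \text{ or }\ r_j(x)r_j(y)=t_j. \tag{3.1}$$

Write $w_j=\max_ir_j(a_i)$. We claim that for $0\le j\le n-1$ there is a set $C_j$ of $j+1$ indices such that

(a) $r_j$ has coefficients in the field generated by the $a_i$, $i\in C_j$;

(b) $r_j(a_i)=w_j$ for $i\in C_j$;

(c) the numbers $w_j$, $r_j(a_i)$, $r_j(a_i^{-1})$, $i\notin C_j$, are all distinct.

For $j=0$ take the index of the largest $a_i$. Property (c) holds because the $a_i$ are distinct and exceed 1.

Suppose the claim holds for some $j\le n-2$. Let $l\notin C_j$ minimise $r_j(a_l)$, so that $t_j=w_jr_j(a_l)$, and put $C_{j+1}=C_j\cup\{l\}$. Property (a) is immediate. Property (b) holds because $y+t_j/y$ attains its maximum over $[r_j(a_l),w_j]$ at both ends.

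For (c), let $x$ and $y$ be distinct members of $\{a_i^{\pm1}:i\notin C_{j+1}\}$. By (3.1), the equality $r_{j+1}(x)=w_{j+1}$ would require $r_j(x)$ to equal $w_j$ or $r_j(a_l)$, which (c) excludes. Similarly, $r_{j+1}(x)=r_{j+1}(y)$ would require

$$r_j(x)\,r_j(y)=w_j\,r_j(a_l).$$

The automorphism $g_l$ fixes $x$, $y$, $w_j$ and the coefficients of $r_j$. Applying it to this equation gives $r_j(a_l)=r_j(a_l^{-1})$, again contrary to (c). The claim follows, and (b) and (c) give the lemma. $\square$

Apply the lemma with $\{q_i\}=Q_{k-2}$ and $n=2^{k-2}$. Since $K$ is countable, $\beta$ may be arbitrarily large, and then $\kappa_2(A)$ is close to $\max q_i/\min q_i$.

With the optimal scaling, each of $X_0,\dots,X_{n-2}$ has at least two distinct singular values. By (2.3), none of $X_1,\dots,X_{n-1}$ equals $U$, while $X_n=U$. On the other hand $f_1(a_i)=\beta q_i$, so an unscaled first step produces $\beta Q_{k-2}$, from which $k-1$ optimal steps suffice. This establishes the following theorem and completes the proof of Theorem 1.1.

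**THEOREM 3.2.** *For every $k\ge3$ and $\kappa>1$ there is a positive diagonal matrix $A$ of order $2^{k-2}$, with $\kappa_2(A)<\kappa$, such that*

(i) *$X_k=U$ if $\gamma_0=1$ and the optimal scaling is used thereafter;*

(ii) *$N_{\rm opt}(A,\varepsilon)=2^{k-2}$ for all sufficiently small $\varepsilon\ge0$.*

## 4. An irreversible loss.

Theorem 3.2 leaves open whether a few optimally scaled steps can be made good by a careful choice of the later parameters. To show that they cannot always be, we need a lower bound that holds for every scaling.

**4.1. Singular values that resist every scaling.** One step can halve the number of singular values. But if their distances from a fixed singular value are of widely different sizes, one step can remove only one of these sizes.

**LEMMA 4.1.** *Suppose that $S_0$ contains $x_0,x_1,\dots,x_M$, where the distances $d_i=\rho(x_i,x_0)$ satisfy $d_1>0$ and $d_{i+1}\ge3^{M+1}d_i$ for $1\le i<M$. Then for every scaling*

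$$E_j\ge(d_1/2)^{2^j},\qquad0\le j\le M.$$

*Proof.* We claim that after $j\le M-1$ steps we can retain at least $M-j$ of $x_1,\dots,x_M$ whose images have the following properties. Their distances from the image of $x_0$ are at least $2(d_1/2)^{2^j}$, and successive distances have ratio at least $3^{M+1-j}$.

Consider one step. Let $y$ be the current image of $x_0$, and put $b=\rho(y,1/(\gamma^2y))$. By (2.2) and the triangle inequality, a distance $d$ from $y$ is multiplied by a factor between $|d-b|$ and $d+b$. At most one retained distance lies in $(b/2,2b)$, and we discard it. For the others the factor lies between $\frac12\max(d,b)$ and $\frac32\max(d,b)$. Hence the new distance is at least $d^2/2$, and each ratio decreases by a factor of at most 3. This proves the claim.

If $S_j$ contains two points at distance $d$, then $\zeta_1(S_j)\ge d/2$. The result follows from (2.5) and $E_0\ge\zeta_1(S_0)$. $\square$

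**4.2. The construction.** We use a few singular values to dictate the centres chosen by (1.2). The others are placed so that these centres lead to the situation of Lemma 4.1.

**THEOREM 4.2.** *For every $m\ge1$ there are a positive diagonal matrix $A$, of order at most $2^m+2m+3$ and with $\kappa_2(A)<2$, and a tolerance $\varepsilon_m$ with*

$$\log_2\log(1/\varepsilon_m)=2^m+O(m),$$

*such that*

(i) *$N_{\min}(A,0)\le4m+4$;*

(ii) *if the first $2m$ steps use the optimal scaling then, whatever positive parameters follow,*

$$\|X_j-U\|_2>\varepsilon_m,\qquad1\le j\le2m+2^m.$$

*Proof.* We work with (2.1). For $0\le u\le R\le1$, $R>0$, we have

$$\frac u2\le\phi'(u)\le u,\qquad\phi(R)\le\frac{R^2}2,\qquad\phi(R)-\phi(u)\ge(R-u)\frac{\phi(R)}R\ge\frac{(R-u)R}4, \tag{4.1}$$

where the last chain uses convexity. Put

$$M=2^m,\qquad T=2m,\qquad\lambda=\frac1{2\cdot3^{M+1}M^5},\qquad\lambda_i=\lambda^{2^i}\quad(0\le i<m).$$

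Define intervals $I_j=[c_j-R_j,c_j+R_j]$, $0\le j\le T$, by $I_0=[-\frac13,\frac13]$ and

$$I_{j+1}=[\phi(h_j),\phi(R_j)],\qquad h_{2i}=\lambda_iR_{2i},\qquad h_{2i+1}=(1-\lambda_i^2)R_{2i+1}.$$

The step with centre $c_j$ maps both the *left part* $[c_j-R_j,c_j-h_j]$ and the *right part* $[c_j+h_j,c_j+R_j]$ of $I_j$ monotonically onto $I_{j+1}$. Let $G$ be the composition of the steps with centres $c_0,\dots,c_{T-1}$.

For $\nu=\sum_{i<m}\nu_i2^i$, with $\nu_i\in\{0,1\}$, let $J_\nu$ consist of the points whose orbit, for every $i$, passes through

- the right part of $I_{2i}$, and
- the left part of $I_{2i+1}$ if $\nu_i=1$, or its right part if $\nu_i=0$.

Then $J_\nu$ is an interval which $G$ maps monotonically onto $I_T$.

We first estimate $G'$ on $J_\nu$. At step $2i$ write $R=R_{2i}$ and $h=h_{2i}$, and let $u\in[h,R]$ be the distance of the orbit from the centre. Each part of $I_{2i+1}$ has length $\lambda_i^2R_{2i+1}\le h^2/4$. If $\nu_i=1$ then $\phi(u)-\phi(h)\le h^2/4$, and (4.1) gives $u\le3h/2$. If $\nu_i=0$ then $\phi(R)-\phi(u)\le h^2/4$, and (4.1) gives $u\ge R/2$. In both cases

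$$\tfrac14\lambda_i^{\nu_i}R_{2i}\le\phi'(u)\le2\lambda_i^{\nu_i}R_{2i}.$$

At step $2i+1$ the derivative has modulus between $R_{2i+1}/4$ and $R_{2i+1}$. Therefore

$$M^{-4}\lambda^\nu P\le|G'|\le M\lambda^\nu P\quad\text{on }J_\nu,\qquad P=\prod_{j<T}R_j. \tag{4.2}$$

Let $s_\nu\in J_\nu$ satisfy $G(s_\nu)=c_T$, and put $\eta=R_T$. Since $|G'|\le1$, the point $s_\nu+\eta$ also lies in $J_\nu$. The logarithms of the diagonal entries of $A$ are chosen to be

- the two ends of $I_0$;
- for each $j<T$, a point whose orbit passes through $I_0,\dots,I_j$ and is at $c_j+h_j$ after $j$ steps;
- the point $s_0$;
- the $M$ points $s_\nu+\eta$.

With centres $c_0,\dots,c_{T-1}$ all these orbits remain in the intervals $I_j$. Both ends of $I_j$ go to the right end of $I_{j+1}$, and $c_j+h_j$ goes to its left end. Thus both ends of every $I_j$ are occupied, and these centres are the ones selected by (1.2).

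To prove (i), use the centres $c_0+\eta,c_1,\dots,c_{T-1}$ instead. They send every $s_\nu+\eta$ to $c_T$, leaving at most $T+4$ distinct singular values. By Theorem 2.2, another $T+4$ steps give $U$.

To prove (ii), note that after $T$ optimal steps $\log S_T$ contains $c_T$ and all the points $G(s_\nu+\eta)$. By (4.2) and the mean value theorem, the corresponding $\rho$-distances

$$D_\nu=\tanh\tfrac12|G(s_\nu+\eta)-c_T|$$

satisfy

$$\tfrac14M^{-4}\lambda^\nu P\eta\le D_\nu\le\tfrac12M\lambda^\nu P\eta .$$

Hence $D_\nu/D_{\nu+1}\ge1/(2M^5\lambda)=3^{M+1}$, and Lemma 4.1 applies to $X_T$ with $d_1=D_{M-1}$.

It remains to bound $d_1$. We have $R_j-h_j\ge\lambda^MR_j$, so (4.1) gives $R_{j+1}\ge\lambda^MR_j^2/8$. With $\mu=\lambda^M/24$, induction yields $\lambda^MR_j/8\ge\mu^{2^j}$. Thus $P\eta\ge\mu^{2M^2-1}$ and

$$\frac{d_1}2\ge\frac{\lambda^{M-1}}{8M^4}\,\mu^{2M^2-1}\ge\mu^{2M^2}.$$

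Set $\varepsilon_m=\mu^{M^22^{M+1}}$. Lemma 4.1 gives $E_j\ge\varepsilon_m$ for $T\le j\le T+M$. The same holds for $j<T$, because optimal steps do not increase $E_j$. Now (ii) follows from (2.4). Finally, $\log(1/\mu)=O(M^2)$, which gives the stated size of $\varepsilon_m$. $\square$

By (2.3), the unaccelerated iteration attains $\varepsilon_m$ on this matrix in $2^m+O(m)$ steps. Once the first $2m$ optimal steps have been taken, therefore, no parameters can improve by more than $O(m)$ steps on the count obtained with no acceleration at all.

## 5. Fixed tolerances.

The tolerances in §§3 and 4 decrease as the gap grows, as they must when the condition number is bounded. Acceleration was introduced in [3] to shorten the initial phase of convergence. We now show that in this phase too, rule (1.2) is not within any constant factor of the best.

We need many rapidly increasing subset sums of a few numbers. The following lemma adapts the coin-weighing construction of Lindström [7].

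**LEMMA 5.1.** *Let $T=2^p$, $p\ge1$. There are real numbers $\eta_0,\dots,\eta_{T-1}$ having $L\ge pT/4$ positive subset sums $v_1,\dots,v_L$ with $v_{i+1}>2v_i$.*

*Proof.* Index the numbers by $x\in\{0,1\}^p$. For nonempty $a\subseteq\{1,\dots,p\}$ let $\chi_a(x)=(-1)^{\sum_{i\in a}x_i}$. For each integer $l$ with $0\le2l\le|a|-1$, choose $4^l$ of the $2^{|a|-1}$ patterns of even parity on $a$. Let $F_{a,l}$ be the set of $x$ whose restriction to $a$ is one of the chosen patterns. There are at least $\sum_a|a|/2=pT/4$ pairs $(a,l)$.

The sum of $\chi_b$ over $F_{a,l}$ vanishes unless $b\subseteq a$, and equals $4^l2^{p-|a|}$ when $b=a$. List the nonempty subsets as $a_1,a_2,\dots$ in order of nondecreasing size, and put

$$\eta_x=\sum_iW^i\,2^{|a_i|-p}\chi_{a_i}(x).$$

The sum of $\eta_x$ over $F_{a_i,l}$ is $W^i(4^l+O(1/W))$. For large $W$ these sums have the required properties. $\square$

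**THEOREM 5.2.** *For every $\varepsilon>0$ and $T=2^p$, $p\ge1$, there is a positive diagonal matrix $A$ such that*

$$N_{\min}(A,0)\le2T+3,\qquad N_{\rm opt}(A,\varepsilon)>T+\tfrac14T\log_2T.$$

*Proof.* As $\Lambda\to\infty$, $\phi(\Lambda s)/\Lambda\to|s|$ uniformly. We first study the limiting steps $s\mapsto|s-c|$, which we call *folds*.

Let $I_j=[0,2^{-j}]$ and $c_j=2^{-j-1}$. The fold at $c_j$ maps $I_j$ onto $I_{j+1}$. As in §4, take a *frame* of $T+2$ points: the ends of $I_0$ and, for each $j<T$, a point of $I_0$ which the first $j$ folds send to $c_j$. After $j\le T$ folds the frame occupies both ends of $I_j$, and after $T$ folds it occupies no other point.

Take $\eta_j$ and $v_i$ from Lemma 5.1, multiplied by a sufficiently small positive constant. Let $F$ be either the empty set or one of the $L$ index sets defining the $v_i$. Choose signs $\omega_j$ so that $\omega_j\omega_{j+1}\cdots\omega_{T-1}$ is $1$ for $j\in F$ and $-1$ otherwise. Define

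$$y_T=2^{-T-2},\qquad y_j=c_j+\eta_j+\omega_jy_{j+1}\quad(j<T),$$

and add the resulting $L+1$ points $y_0$ to the frame.

If the $\eta_j$ were zero, each $y_j$ would be interior to $I_j$ and different from $c_j$. For small $\eta_j$, therefore, all $y_j$ are positive and the midpoint rule chooses $c_0,\dots,c_{T-1}$. These folds send $y_0$ to

$$y_T+\sum_j\omega_j\cdots\omega_{T-1}\eta_j=y_T-\sum_j\eta_j+2\sum_{j\in F}\eta_j .$$

At this stage we have the ends of $I_T$ and, near $y_T$, a translate of the small set $V_L$, where

$$V_i=\{0,2v_1,\dots,2v_i\}.$$

The next midpoint fold merges the ends of $I_T$. The one after it merges the resulting point with an end of the small set, leaving a set congruent to $V_L$. Since $2v_{i-1}<v_i$, a midpoint fold maps $V_i$ to a set congruent to $V_{i-1}$. Thus at least two distinct points remain after each of the first $T+L+1$ folds.

We now return to (2.1). For the logarithms of the entries of $A$ take $\Lambda$ times the frame, together with the $L+1$ points $\tilde y_0$ defined by

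$$\tilde y_T=\Lambda y_T,\qquad\tilde y_j=\Lambda(c_j+\eta_j)+\omega_j\phi^{-1}(\tilde y_{j+1}),$$

where $\phi^{-1}$ is the nonnegative branch. These are defined for large $\Lambda$, and $\tilde y_j/\Lambda\to y_j$.

The $T$ steps with centres $\Lambda(c_j+\eta_j)$ send every $\tilde y_0$ to $\Lambda y_T$. At most $T+3$ distinct singular values remain, so $N_{\min}(A,0)\le2T+3$.

With the optimal scaling, the centre is a continuous function of the points. By induction on $j$, the logarithms of the diagonal entries of $X_j$, divided by $\Lambda$, tend to the points produced by $j$ midpoint folds. Hence $\kappa_2(X_j)\to\infty$ for $1\le j\le T+L+1$. Since $\sigma_n(X_j)\ge1$, all these iterates have error greater than $\varepsilon$ when $\Lambda$ is large. $\square$

## 6. A numerical example.

The effect can be seen at ordinary tolerances. Let $a(q)=q+\sqrt{q^2-1}$ and

$$A=\operatorname{diag}\bigl(a(100)^{-1},\,a(10)^{-1},\,a(2)^{-1},\,a(2),\,a(10),\,a(100),\,a(500)\bigr),$$

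so that $\kappa_2(A)\approx2\times10^5$. An unscaled first step gives $S_1=\{2,10,100,500\}$. Because $2\cdot500=10\cdot100$, an optimal step then leaves two singular values, and two more optimal steps give $X_4=U$.

Table 6.1 compares this choice with (1.2). The entries are rounded values from the scalar recurrences.

**TABLE 6.1.** *Errors $\|X_j-U\|_2$.*

| $j$ | Optimal scaling throughout | $\gamma_0=1$, then optimal scaling |
|---|---|---|
| 1 | $2.2\times10^{2}$ | $5.0\times10^{2}$ |
| 2 | $6.1$ | $6.9$ |
| 3 | $4.9\times10^{-1}$ | $3.0\times10^{-1}$ |
| 4 | $1.5\times10^{-2}$ | $0$ |
| 5 | $1.8\times10^{-5}$ | |
| 6 | $2.3\times10^{-11}$ | |
| 7 | $0$ | |

For $\varepsilon\le10^{-11}$ the optimal scaling takes seven steps where four suffice. This is one fewer than Theorem 2.2 permits. For diagonal matrices the $(1,\infty)$-norm estimates of [3, §3.4] coincide with (1.2), so they produce the same errors.

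## 7. Conclusions.

The optimal scaling needs at most $2^{k-1}$ steps to match any $k$ steps of (1.1), on every matrix and at every tolerance. The Frobenius norm and determinantal scalings have no such guarantee. The exponential dependence is necessary, even for condition numbers arbitrarily close to 1, and an exponential delay can persist whatever parameters are used after the first few steps.

Our examples have specially arranged singular values, and the large gaps require very small tolerances or very large condition numbers. They do not provide a better general-purpose rule for double precision computation.

Two questions remain. We have not closed the factor 2 in Theorem 1.1. For a tolerance fixed independently of $k$, we have shown only that the worst case lies between order $k\log k$ and $2^{k-1}$.
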